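\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\on}{\operatorname}
\newcommand{\T}{\boldsymbol{\Delta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\on{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf The exact efficiency of high degree splines\\ in the SPDE approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite element representation of a Mat\'ern field can be improved by refining the triangulation or by raising the polynomial degree. The existing error theory concerns the first option. We find the exact asymptotics of the second. The main tool is a Weyl law for $p$-version finite elements on arbitrary simplicial meshes, which identifies the frequencies resolved at each location. It gives the fraction of correctly computed eigenvalues, the mean square error of the Galerkin field with its constant, and the loss in kriging. We deduce a sharp limit on the efficiency of any model built from continuous splines of high degree. For Whittle's planar field, the error is asymptotically at least $\pi/\sqrt3$ times that of the Karhunen--Lo\`eve expansion of the same size. The two Markov spline models proposed in the literature do much worse. Mass lumping at degree $d$ adds a spurious nugget of variance $(1+o(1))\sigma^2/\log d$ on every planar triangulation, and makes the variance diverge in three dimensions. The least squares model converges under mesh refinement to a free field instead of the Mat\'ern field.
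\end{abstract}

\section{Introduction}
Many spatial models contain a Gaussian field (GF) with Mat\'ern covariance, and dense covariance matrices make them expensive to fit. \cite{LRL} avoid these matrices by starting from the stochastic partial differential equation (SPDE)
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}(\tau x)=W,\qquad \alpha=\nu+D/2,\quad \kappa,\tau,\nu>0,
\end{equation}
where $W$ is white noise. On $\R^D$ the stationary solution is the Mat\'ern field with smoothness $\nu$ and variance
$$\sigma^2=\frac{\Gamma(\nu)}{\Gamma(\alpha)(4\pi)^{D/2}\kappa^{2\nu}\tau^2}.$$
They solve (\ref{spde}) on a bounded domain with linear finite elements and lump the mass matrix. For integer $\alpha$ the weights then form a Gaussian Markov random field (GMRF).

\cite{LGL} proposed to replace the linear elements by continuous splines of arbitrary degree $d$ in Bernstein form (B-form). Their motivation was the $p$-version of the finite element method \citep{BSK}, in which the triangulation is fixed and $d$ grows. They derived a Galerkin model, a lumped version of it and a least squares model, reported gains in several examples, and left the choice of degree open. Their error bounds concern smooth test functions and a shrinking mesh. Later theory also refines the mesh at a fixed degree. \cite{BKK} and \cite{CK} obtained convergence rates, \cite{SY} related the mesh size to the sample size, and \cite{ABS} included mass lumping in the analysis. \cite{LBR} advise against lumping with higher order bases. In isogeometric analysis, row-sum lumping is known in practice to limit eigenvalues to second order accuracy \citep{CRBH,VSB}. None of this says what a high degree achieves for a random field, or whether the Markov models retain it.

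In this paper we answer both questions. We show that splines of degree $d$ on a simplex resolve the frequency $\xi$ at the point $u$ exactly when $\xi'A(u)\xi<d^2$, for an explicit matrix $A(u)$. This gives the limiting spectrum of the Galerkin operator on any triangulation (Theorem~\ref{weyl}) and the exact errors of approximation and prediction (Theorem~\ref{error}). It also gives a sharp efficiency bound over all shape-regular triangulations and all ways of allocating large degrees (Corollary~\ref{eff}). We then prove that lumping reduces the planar convergence rate from $d^{-2\nu}$ to at best $1/\log d$ (Theorem~\ref{lump}). Finally, the convergence of the least squares model asserted in Section 2.3 of \cite{LGL} turns out to be false (Proposition~\ref{ls}).

Some related results are known. On an interval, polynomial methods compute a fraction $2/\pi$ of the eigenvalues accurately \citep{WT}, and \cite{Zhang} discusses the tensor product case. The error of polynomial approximation to Brownian motion has a semicircular variance profile \citep{FLO,Hab}, which is the counterpart of our profile for $D=1$ and $\nu=1/2$. \cite{KL} found the local limits of reproducing kernels of multivariate polynomials. Our proofs use the Legendre operator of the simplex \citep{Der,BraS} and the coherent state method of semiclassical analysis \citep[Ch.~12]{LL}. To our knowledge the spectral law on simplicial meshes and the results for Mat\'ern fields are new.

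Section~\ref{sec:main} defines the models and states the results. Section~\ref{sec:plane} evaluates the constants for common planar meshes, and Section~\ref{sec:disc} discusses the consequences. The Appendix contains all the proofs.

\section{SPDE approach using splines of high degree}\label{sec:main}
\subsection{B-form splines and the frequencies they resolve}
Let $\T$ be a conforming triangulation of a bounded Lipschitz polytope $\Omega\subset\R^D$. A simplex $T\in\T$ has volume $|T|$, diameter $h_T$, vertices $v_0,\dots,v_D$ and barycentric coordinates $b_0,\dots,b_D$. We write $|\T|=\max_Th_T$, $\omega_D$ for the volume of the unit ball, and $\cP_k$ for the polynomials of degree at most $k$. Given degrees $d_T$, let
$$S=\{v\in C(\bar\Omega):\ v|_T\in\cP_{d_T}\text{ for all }T\in\T\},\qquad N=\dim S .$$
When every $d_T$ equals $d$, this is the space $S^0_d(\T)$. Its B-form basis $\psi_1,\dots,\psi_N$ is obtained by joining Bernstein polynomials across faces, and it is a partition of unity \citep{LS}.

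By the \emph{$p$-version} we mean that $\T$ is fixed, $d\to\infty$ and $d_T/d\to p_T\in(0,\infty)$. Define
\begin{equation}\label{A}
A_T(u)=\sum_{i<j}b_i(u)b_j(u)(v_i-v_j)(v_i-v_j)'=\sum_ib_i(u)v_iv_i'-uu',\qquad u\in T.
\end{equation}
This is the covariance matrix of a vertex drawn with probabilities $b_i(u)$. The \emph{resolved set}, with frequencies measured in units of $d$, is
$$\cR=\bigcup_{T\in\T}\{(u,\xi)\in\on{int}T\times\R^D:\ \xi'A_T(u)\xi<p_T^2\}.$$

\subsection{SPDE modelling with B-form splines}
Let $L=\kappa^2-\Delta$ on $\Omega$ with Neumann conditions, and let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues. Let $L_d$ be its Galerkin discretisation on $S$, with eigenvalues $\lambda_{1,d}\le\dots\le\lambda_{N,d}$. Every function of $L_d$ is extended by zero on the $L^2$-orthogonal complement of $S$. The target field and the \emph{Galerkin field} are
$$x=\tau^{-1}L^{-\alpha/2}W,\qquad x_d=\tau^{-1}L_d^{-\alpha/2}W .$$

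For $S=S^0_d(\T)$ put $\mathbf M_{ij}=\ip{\psi_i}{\psi_j}$ and $\mathbf K_{ij}=\ip{\nabla\psi_i}{\nabla\psi_j}$. When $\alpha$ is an integer, the weights of $x_d$ have precision $\tau^2\mathbf M(\kappa^2\mathbf I+\mathbf M^{-1}\mathbf K)^\alpha$, which is dense in general for $\alpha\ge2$. \cite{LGL} obtain a GMRF in two ways. The \emph{lumped field} $\tilde x_d$ has $\mathbf M$ replaced by the diagonal matrix $\tilde{\mathbf M}$ of its row sums. We make this replacement at every occurrence of $\mathbf M$, which gives the precision
$$\tilde{\mathbf Q}=\tau^2\tilde{\mathbf M}(\kappa^2\mathbf I+\tilde{\mathbf M}^{-1}\mathbf K)^\alpha .$$
The \emph{least squares field} $x^{LS}_d$, defined for $\alpha=2$, has precision
$$\mathbf Q^{LS}=\tau^2(\kappa^4\mathbf M+2\kappa^2\mathbf K+\mathbf R),\qquad \mathbf R_{ij}=\sum_{T\in\T}\int_T\Delta\psi_i\,\Delta\psi_j .$$

\subsection{Approximation properties}
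The first result describes the whole Galerkin spectrum.

\begin{theorem}\label{weyl}
In the $p$-version, for every $s>0$,
\begin{equation}\label{count}
d^{-D}\#\{j:\lambda_{j,d}\le sd^2\}\longrightarrow(2\pi)^{-D}\on{vol}\{(u,\xi)\in\cR:|\xi|^2\le s\}.
\end{equation}
If $j/N\to t\in(0,1)$, then $\lambda_{j,d}/\lambda_j$ converges. The limit equals one for $t\le t_*$ and exceeds one for $t>t_*$, where
$$t_*=\frac{D!\,\omega_D|\Omega|\min_T(p_T/h_T)^D}{\pi^D\sum_Tp_T^D}\ \le\ \frac{\omega_D\sqrt{D+1}}{(\pi\sqrt2)^D}.$$
\end{theorem}

The upper bound on $t_*$ is the classical $2/\pi$ for $D=1$. It is $\sqrt3/(2\pi)\approx0.276$ for triangles and $2\sqrt2/(3\pi^2)\approx0.096$ for tetrahedra.

We turn to the field itself. Let $\mu_T(u)$ be the average of $(\theta'A_T(u)\theta)^\nu$ over unit vectors $\theta$, and set
$$e(u)=\frac{c_\nu\,\mu_T(u)}{\tau^2d_T^{2\nu}}\quad(u\in T),\qquad c_\nu=\frac{D\omega_D}{2\nu(2\pi)^D}.$$
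The statements about $x_d$ need a regularity condition, because corners of $\Omega$ can affect a Galerkin solution everywhere.
\begin{itemize}
\item[(R)] For some integer $m\ge\alpha/2$, the operator $L^{-j}$ is bounded from $L^2(\Omega)$ to $H^{2j}(\Omega)$ for $1\le j\le m$.
\end{itemize}
This holds for $\alpha\le2$ on every convex $\Omega$ \citep[Th.~3.2.1.3]{Gri}. By reflection, it holds for all $\alpha$ on boxes and on equilateral triangles.

\begin{theorem}\label{error}
Let $\nu>0$.
\begin{itemize}
\item[(1)] Take any shape-regular sequence of triangulations of $\Omega$, and degrees with $\min_Td_T\to\infty$. Every random element $z$ of $S$ satisfies
$$\E\|x-z\|^2_{L^2(\Omega)}\ge(1-o(1))\int_\Omega e(u)\,du .$$
\item[(2)] In the $p$-version under (R), the Galerkin field attains this bound. For every $\psi\in C(\bar\Omega)$ that is not identically zero,
$$\E\|\psi\,(x-x_d)\|^2_{L^2(\Omega)}\sim\int_\Omega\psi(u)^2e(u)\,du .$$
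\item[(3)] In the setting of (2), observe $x+n^{-1/2}W'$, where $W'$ is an independent white noise and $n=\zeta\tau^2d^{2\alpha}$ with $\zeta>0$ fixed. Let $\hat x$ and $\hat x_d$ be the posterior means computed with the laws of $x$ and $x_d$ as priors. Then
$$\frac{\E\|x-\hat x_d\|^2}{\E\|x-\hat x\|^2}\longrightarrow
\frac{\int_\Omega\int_{\R^D}(|\xi|^{2\alpha}+\zeta 1_\cR(u,\xi))^{-1}d\xi\,du}{\int_\Omega\int_{\R^D}(|\xi|^{2\alpha}+\zeta)^{-1}d\xi\,du}.$$
\end{itemize}
\end{theorem}

The smallest mean square error possible with $N$ deterministic basis functions is that of the Karhunen--Lo\`eve expansion, $e^{KL}_N=\tau^{-2}\sum_{j>N}\lambda_j^{-\alpha}$. To compare with it, define the scale invariant shape factor
$$\varrho_\nu(T)=\left(\frac{(2\pi)^D}{D!\,\omega_D|T|}\right)^{2\nu/D}\frac1{|T|}\int_T\mu_T(u)\,du,$$
and let $\varrho^*_\nu$ be its value for a regular simplex.

\begin{cor}\label{eff}
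We have $\varrho_\nu(T)\ge\varrho_\nu^*>1$, with equality in the first inequality only for regular $T$. In the setting of Theorem~\ref{error}(1),
$$\liminf\ \E\|x-z\|^2/e_N^{KL}\ \ge\ \varrho^*_\nu .$$
The same bound holds if $S$ is replaced by its subspace of $C^r$ splines, where $r=o(\min_Td_T)$ and $N$ is the dimension of that subspace. In the $p$-version under (R), the field $x_d$ attains the bound if and only if all simplices are regular and $p_T$ is proportional to $h_T$.
\end{cor}

In the plane the bound is therefore sharp for every $\nu$, with $\varrho_1^*=\pi/\sqrt3$.

\subsection{Markov approximations}
Theorem~\ref{error} shows that the Galerkin field makes the best possible use of the spline space. Lumping destroys this property.

\begin{theorem}\label{lump}
Let $\Omega$ be convex, $\alpha\ge2$ an integer, $\T$ fixed, $S=S_d^0(\T)$ and $d\to\infty$. Let $u\ne y$ be interior points of simplices of $\T$, with $u\in T$.
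\begin{itemize}
\item[(1)] If $D=2$, then for some $c>0$,
\begin{align*}
\on{Var}\tilde x_d(u)&=\on{Var}x(u)+\frac{\sigma^2+o(1)}{\log d},\\
\on{Cov}(\tilde x_d(u),\tilde x_d(y))&=\on{Cov}(x(u),x(y))+\cO(d^{-c}).
\end{align*}
Moreover, $\E\|x-\tilde x_d\|^2\ge(\sigma^2|\Omega|-o(1))/\log d$ under every coupling.
\item[(2)] If $D=3$, then
$$\on{Var}\tilde x_d(u)\sim\sqrt{\frac d{\log d}}\ \frac{\kappa^{2-2\alpha}}{16\pi^3(\alpha-1)\tau^2}\int_{|\theta|=1}\frac{d\theta}{\sqrt{\theta'A_T(u)\theta}}\ \longrightarrow\ \infty .$$
\end{itemize}
\end{theorem}

In the plane, lumping thus adds a nugget whose relative size, to first order, does not depend on the triangulation, the range or the smoothness. The proof shows why. Near $u$, the lumped field has spectral density proportional to
$$e^{-q}\,(\kappa^2+|\xi|^2e^{-q})^{-\alpha},\qquad q=\xi'A_T(u)\xi/d .$$
The symbol $|\xi|^2e^{-q}$ of the lumped Laplacian first rises and then falls back to zero. Oscillations with $q\approx\log d$ are therefore treated as though they were smooth.

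A high degree is also harmful when the mesh is refined first.

\begin{prop}\label{hlump}
Let $D=\alpha=2$, let $\Omega$ be convex, and take a shape-regular, quasi-uniform family of triangulations. There is $c>0$ such that, for every sufficiently large fixed $d$ and every coupling,
$$\liminf_{|\T|\to0}\ |\T|^{-2}\,\E\|x-\tilde x_d\|^2\ \ge\ c\,4^dd^{-12}.$$
\end{prop}

The least squares field fails for another reason. The distributional Laplacian of a continuous spline has a part supported on the edges, and $\mathbf R$ omits it.

\begin{prop}\label{ls}
Let $D=2$ and let $|\T|\to0$ through shape-regular triangulations, with arbitrary degrees. For every $f\in L^2(\Omega)$,
$$\on{Var}\ip{x_d^{LS}}f\longrightarrow\tau^{-2}\ip f{(\kappa^4-2\kappa^2\Delta)^{-1}f}.$$
The limit is the covariance of a massive Gaussian free field, and $\E\|x_d^{LS}\|^2\to\infty$. No mesh dependent choice of $\kappa$ and $\tau$ makes these variances converge to those of a solution of (\ref{spde}) with $\alpha=2$.
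\end{prop}

\subsection{Non-stationary fields}
Suppose that $\tau$ is a positive continuous function, and approximate $\tau x$ by the Galerkin field. Theorem~\ref{error}(2), with weight $1/\tau$, shows that the mean square error for $x$ is asymptotic to $\sum_Tc_Td_T^{-2\nu}$, where $c_T=c_\nu\int_T\tau(u)^{-2}\mu_T(u)\,du$. Since $N\sim\sum_Td_T^D/D!$, H\"older's inequality shows that the best use of a given number of basis functions is
$$d_T\ \propto\ c_T^{1/(2\alpha)} .$$
This gives an asymptotic answer to the question, raised by \cite{LGL}, of how the degree should vary between triangles.

\section{Comparison of planar triangulations}\label{sec:plane}
For $D=2$ and $\nu=1$, the case used in the experiments of \cite{LGL}, the formulas reduce to
$$e(u)=\frac{\sum_{i<j}b_i(u)b_j(u)|v_i-v_j|^2}{8\pi\tau^2d_T^2},\qquad\varrho_1(T)=\frac{\pi\sum_{i<j}|v_i-v_j|^2}{12|T|}.$$
The error density is a quadratic that vanishes at the vertices. For other integer $\nu$, the shape factor follows from the identity $|T|^{-1}\int_Tb_0^ib_1^jb_2^k=2\,i!\,j!\,k!/(i+j+k+2)!$. Table~\ref{tab} gives the values for two common meshes.

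\begin{table}[htbp]
\centering
\caption{Limiting ratio $\varrho_\nu$ of the spline error to the Karhunen--Lo\`eve error, and fraction $t_*$ of correct eigenvalues, for congruent triangles of equal degree}
\label{tab}
\vspace{0.25cm}
\begin{tabular}{l|cccc}\hline
triangles & $\varrho_1$ & $\varrho_2$ & $\varrho_3$ & $t_*$\\\hline
equilateral & $\pi/\sqrt3\approx1.81$ & $2\pi^2/5\approx3.95$ & $9.43$ & $0.276$\\
right isosceles & $2\pi/3\approx2.09$ & $3\pi^2/5\approx5.92$ & $20.08$ & $0.159$\\\hline
\end{tabular}
\end{table}

To match the Karhunen--Lo\`eve error, the splines need $\varrho_\nu^{1/\nu}$ times as many basis functions. This factor is proportional to the power mean of order $\nu$ of $\theta'A_T(u)\theta$. It therefore increases with the smoothness of the field, and its limit is $1/t_*$.

\section{Discussion}\label{sec:disc}
Under (R), raising the degree gives the optimal rate $N^{-2\nu/D}$ for every smoothness, which supports the proposal of \cite{LGL}. The constant is never optimal. The matrix $A_T$ degenerates at the faces, so the splines spend basis functions there on high frequencies that carry little variance. The main loss, however, comes from the step to a GMRF. Neither row-sum lumping nor the elementwise least squares matrix should be used to approximate a Mat\'ern field at high degree. For the latter, the edge terms of the $C^0$ interior penalty method \citep{BreS} are a natural repair.

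Apart from Proposition~\ref{ls}, our results concern large degrees. They do not rank the degrees one to five, and they do not conflict with gains observed for analytic test surfaces.

Corollary~\ref{eff} also bears on the smoother splines suggested by \cite{LGL}. They can beat $\varrho_\nu^*$ only if their smoothness is comparable to their degree. On the equilateral mesh, box splines with equal and growing multiplicities approach the functions band-limited to a hexagon \citep{dBHR}. For $\nu=1$, cutting off the spectrum at a regular hexagon instead of a disc of the same area costs only a factor $\sqrt3/\pi+9/(2\pi^2)\approx1.007$. This suggests that smoothness can recover almost all of the loss. We leave open the resolved set for such splines on a general triangulation.

\appendix
\section{Appendix}
Throughout, $\|\cdot\|$ is the $L^2$ norm or the operator norm, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The notation $\cO(d^{-\infty})$ means $\cO(d^{-m})$ for every $m$. Positive constants $c$ and $C$ do not depend on $d$ and may change between lines. We put $\beta=\alpha/2$.

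\subsection{Preliminaries on polynomials over a simplex}
For $p\in\cP_k$ on $T$, with $k\ge1$, we have the standard inverse inequalities
\begin{equation}\label{inv}
\|\nabla p\|\le Ck^2\|p\|,\qquad\|p\|_\infty\le Ck^D\|p\|,\qquad\sup_{\cK}|p|\le C_\cK k^{D/2}\|p\|,
\end{equation}
where $\cK\subset\on{int}T$ is compact. The last one follows by expanding $p$ in tensor Legendre polynomials on a cube centred at the point in question. For $v\in H^m(\Omega)$ there is a global polynomial $p\in\cP_k$ with
\begin{equation}\label{jack}
\|v-p\|_{H^j(\Omega)}\le Ck^{j-m}\|v\|_{H^m(\Omega)},\qquad0\le j\le m .
\end{equation}
As in \cite{BabS}, extend $v$ with compact support inside a cube, substitute cosines for the coordinates and truncate the Fourier series. We also use Weyl's law $\lambda_j\sim4\pi^2(j/(\omega_D|\Omega|))^{2/D}$ and the min-max inequality $\lambda_{j,d}\ge\lambda_j$.

Fix $T$ and write $A=A_T$. Let $\Pi_k$ be the $L^2(T)$ projection onto $\cP_k\ominus\cP_{k-1}$, and let $\Pi_I=\sum_{k\in I}\Pi_k$. The Legendre operator $J=-\nabla\cdot A\nabla$ is symmetric on $C^\infty(T)$, because $A$ annihilates the normal on each facet. By (\ref{A}), it preserves $\cP_k$ and multiplies terms of top degree by $k(k+D)$. Hence
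\begin{equation}\label{J}
J=\sum_{k\ge0}k(k+D)\Pi_k,\qquad\sum_kk(k+D)\|\Pi_kv\|^2=\int_T\nabla v'A\nabla v\le C\|\nabla v\|^2
\end{equation}
for smooth $v$. We use the first formula to define $J$ as a self-adjoint operator.

An affine map to the standard simplex gives $\det A=(D!|T|)^2\prod_ib_i$. Dirichlet's integral and the duplication formula for $\Gamma$ then yield
\begin{equation}\label{vol}
\on{vol}\{(u,\xi)\in T\times\R^D:\xi'A(u)\xi<1\}=\omega_D\frac{\pi^{(D+1)/2}}{\Gamma(\frac{D+1}2)}=\frac{(2\pi)^D}{D!}.
\end{equation}

Let $b=\prod_ib_i$. For $\varphi\in C_c^\infty(\on{int}T)$ define $Z_n\varphi=b\,\Pi_{\le n-D-1}(\varphi/b)$ on $T$, and $Z_n\varphi=0$ elsewhere. This is a continuous spline of degree at most $n$.

\begin{lemma}\label{packet}
Let $\cK\subset\on{int}T$ be compact and $\chi\in C_c^\infty(\R^D)$. For $u\in\cK$, $\xi\in\R^D$ and small $\rho>0$, put
$$\varphi(y)=\chi((y-u)/\rho)e^{i\xi\cdot y},\qquad\epsilon=\rho|\xi|^2+|\xi|/\rho+\rho^{-2}.$$
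The following hold uniformly in $u$, $\xi$ and $\rho$.
\begin{itemize}
\item[(a)] $\|(\Delta+|\xi|^2)\varphi\|\le C\epsilon\rho^{D/2}$.
\item[(b)] If $|k(k+D)-\xi'A(u)\xi|\ge\delta$ for all $k\in I$, then $\|\Pi_I\varphi\|\le C_m(\epsilon/\delta)^m$ for every $m$.
\item[(c)] If $n\le Cd$, $\xi'A(u)\xi\le(1-c)n^2$ and $\epsilon\le d^{-c}n^2$, then $\|\varphi-Z_n\varphi\|_{C^1(T)}=\cO(d^{-\infty})$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Part (a) is a direct computation. Next,
$$e^{-i\xi\cdot y}(J-\xi'A(u)\xi)e^{i\xi\cdot y}=\xi'(A(y)-A(u))\xi-2i\xi'A\nabla-i(\nabla\cdot A)\cdot\xi+J .$$
In the variable $(y-u)/\rho$, the coefficients of this operator and all their derivatives are $\cO(\epsilon)$ on the support of $\chi$. So $\|(J-\xi'A(u)\xi)^m\varphi\|\le C_m\epsilon^m$, and (b) follows from (\ref{J}). The same argument applies to $\varphi/b$. Under the assumptions of (c), it gives $\|\Pi_k(\varphi/b)\|\le C_m(d^{-c}n^2/k^2)^m$ for $k\ge n-D$. Multiply by $Ck^{D+2}$, as required by (\ref{inv}), and sum over $k$. \hfill$\square$

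\subsection{Proof of Theorem \ref{weyl}}
Take a real $\chi\in C_c^\infty(\R^D)$ with $\|\chi\|=1$. For $u,\xi\in\R^D$, let $\varphi_{u,\xi}$ be the restriction to $\Omega$ of
$$y\mapsto d^{D/4}\chi(\sqrt d\,(y-u))e^{id\xi\cdot y}.$$
Plancherel's theorem gives $\iint|\ip f{\varphi_{u,\xi}}|^2du\,d\xi=(2\pi/d)^D\|f\|^2$. Summing over an orthonormal basis, every operator $B$ on $L^2(\Omega)$ satisfies
\begin{equation}\label{frame}
d^{-D}\|B\|_\HS^2=(2\pi)^{-D}\iint\|B\varphi_{u,\xi}\|^2\,du\,d\xi .
\end{equation}

Say that a uniformly bounded family $B=B(d)$ \emph{has symbol} $\mathfrak b$ if $\|(B-\mathfrak b(u,\xi))\varphi_{u,\xi}\|\to0$ for almost every $(u,\xi)\in\Omega\times\R^D$. Symbols add and multiply when the operators do. For $u\notin\bar\Omega$, the function $\varphi_{u,\xi}$ is eventually zero. Fatou's lemma gives
\begin{equation}\label{fatou}
\liminf d^{-D}\|B\|^2_\HS\ge(2\pi)^{-D}\int_\Omega\int_{\R^D}|\mathfrak b|^2 .
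\end{equation}
Call $B$ \emph{tight} if $d^{-D}\|B\|_\HS^2$ converges to the right side and this is finite. Suppose that $B_1,B_2$ are tight and $B_0$ has a symbol. Then $B_1+B_2$ and $B_0B_1$ are tight. Indeed, their integrands in (\ref{frame}) are bounded by a multiple of $\|B_1\varphi_{u,\xi}\|^2+\|B_2\varphi_{u,\xi}\|^2$. This bound converges almost everywhere and its integral converges to the integral of its limit, so the generalised dominated convergence theorem applies.

\begin{lemma}\label{symbols}
Let $f$ be bounded and continuous on $[0,\infty)$. Then $f(L_d/d^2)$ is tight, with symbol $f(|\xi|^2)1_\cR$. The family $f(L/d^2)$ has symbol $f(|\xi|^2)$, and it is tight if $|f(t)|\le C(1+t)^{-\beta}$.
\end{lemma}

\noindent\emph{Proof.} Fix $u\in\on{int}T$ and $\xi$, and write $\varphi=\varphi_{u,\xi}$. We apply Lemma~\ref{packet} with frequency $d\xi$ and $\rho=d^{-1/2}$, so that $\epsilon=\cO(d^{3/2})$. Part (a) gives $\|(L/d^2-|\xi|^2)\varphi\|\to0$. The spectral theorem then gives the symbol of $f(L/d^2)$. Its tightness is Weyl's law, since $\alpha>D/2$.

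Let $P$ be the orthogonal projection onto $S$. If $\xi'A(u)\xi>p_T^2$, part (b) gives $\|P\varphi\|\le\|\Pi_{\le d_T}\varphi\|\to0$. If $\xi'A(u)\xi<p_T^2$, part (c) gives $w=Z_{d_T}\varphi\in S$ with $\|w-\varphi\|_{H^1}=\cO(d^{-\infty})$. For $v\in S$ we then have
$$\ip{(L_d/d^2-|\xi|^2)w}v=\ip{(L/d^2-|\xi|^2)\varphi}v+\cO(d^{-\infty})\|v\|_{H^1}=o(1)\|v\|,$$
by (\ref{inv}). So $\|(L_d/d^2-|\xi|^2)w\|\to0$, and the spectral theorem gives the symbol of $f(L_d/d^2)$.

In particular, $P$ has symbol $1_\cR$. The space $S$ contains $\bigoplus_Tb\,\cP_{d_T-D-1}$ and is contained in $\bigoplus_T\cP_{d_T}$. Therefore, by (\ref{vol}),
$$d^{-D}\|P\|^2_\HS=d^{-D}N\longrightarrow\sum_Tp_T^D/D!=(2\pi)^{-D}\on{vol}\cR .$$
Thus $P$ is tight, and so is $f(L_d/d^2)=f(L_d/d^2)P$. \hfill$\square$
\medskip

The lemma gives $d^{-D}\sum_jf(\lambda_{j,d}/d^2)^2\to(2\pi)^{-D}\iint_\cR f(|\xi|^2)^2$. The right side $\mathcal N(s)$ of (\ref{count}) is continuous in $s$, so (\ref{count}) follows by approximating an indicator from above and below. The function $\mathcal N$ is strictly increasing, because $A_T$ vanishes at the vertices.

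The corresponding limit for $L$ is $\mathcal N_0(s)=(2\pi)^{-D}\omega_D|\Omega|s^{D/2}$. For a unit vector $\theta$, the number $\theta'A_T\theta$ is the variance of a variable with range at most $h_T$. Its maximum is thus $h_T^2/4$, attained at the midpoint of a longest edge. Hence $\mathcal N(s)=\mathcal N_0(s)$ for
$$s\le s_*:=\min_T4p_T^2/h_T^2,$$
and $\mathcal N(s)<\mathcal N_0(s)$ for $s>s_*$. If $j/N\to t$, then $\lambda_{j,d}/d^2\to\mathcal N^{-1}(t\mathcal N(\infty))$ and $\lambda_j/d^2\to\mathcal N_0^{-1}(t\mathcal N(\infty))$. These agree exactly when $t\le\mathcal N_0(s_*)/\mathcal N(\infty)=t_*$, and otherwise the first is larger.

Finally, $|\Omega|\min_T(p_T/h_T)^D\le\sum_Tp_T^D|T|/h_T^D$. The regular simplex has the largest volume for a given diameter, so $D!|T|/h_T^D\le2^{-D/2}\sqrt{D+1}$. This gives the bound on $t_*$. \hfill$\square$

\subsection{Proof of Theorem \ref{error}}
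Let $f_\varepsilon(t)=\max(t,\varepsilon)^{-\beta}$. In polar coordinates,
\begin{equation}\label{polar}
(2\pi)^{-D}\int_{\xi'A_T(u)\xi>p^2}|\xi|^{-2\alpha}d\xi=c_\nu\,p^{-2\nu}\mu_T(u).
\end{equation}

\emph{Part (1).} It is enough to prove
\begin{equation}\label{one}
\E\min_{p\in\cP_d}\|x-p\|_{L^2(T)}^2\ge(1-o(1))\,c_\nu\tau^{-2}d^{-2\nu}\int_T\mu_T
\end{equation}
along any sequence of shape-regular simplices $T\subset\bar\Omega$ with $d\to\infty$. The estimate is then uniform in $T$ and can be summed. Passing to a subsequence, we may assume that translates of $T/h_T$ converge to a simplex $T_\infty$ of diameter one.

Rescale space by $1/h_T$. Then $L$ becomes $h_T^{-2}L'$, where $L'=\kappa^2h_T^2-\Delta$. Since $t^{-\beta}\ge f_1(t)$, the left side of (\ref{one}) is
$$\tau^{-2}h_T^{2\alpha}\|\Pi_{>d}(L')^{-\beta}\|^2_\HS\ge\tau^{-2}(h_T/d)^{2\alpha}\|\Pi_{>d}f_1(L'/d^2)\|_\HS^2,$$
where $\Pi_{>d}$ includes restriction to the simplex. The constants in Lemma~\ref{packet} are uniform along the sequence. For $u\in\on{int}T_\infty$ and $\xi'A_{T_\infty}(u)\xi>1$ we have $|\xi|>1$, and parts (a) and (b) give $\|\Pi_{>d}f_1(L'/d^2)\varphi_{u,\xi}\|\to|\xi|^{-\alpha}$. Now apply (\ref{frame}), Fatou's lemma and (\ref{polar}). As $h_T^{2\alpha}\int_{T_\infty}\mu_{T_\infty}\sim\int_T\mu_T$, we obtain (\ref{one}).

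\emph{Part (2).} We first show that $B=d^\alpha(L^{-\beta}-L_d^{-\beta})$ is uniformly bounded. Put $G=L^{-1}$ and $F=G-L_d^{-1}$. By Galerkin orthogonality, $\ip{Ff}g$ is the energy inner product of the Ritz projection errors of $Gf$ and $Gg$. So (R) and (\ref{jack}) give
$$\|G^iFG^j\|\le Cd^{-2(i+j+1)},\qquad0\le i,j<m .$$
Expand $L_d^{-m}=(G-F)^m$. Each term other than $G^m$ has the form $\pm(G^{i_0}FG^{i_1})(FG^{i_2})\cdots(FG^{i_r})$, so it has norm $\cO(d^{-2m})$. For positive semidefinite operators $X,Y$ with $\|X-Y\|=\delta$ and $0<a\le1$, operator monotonicity gives $X^a\le(Y+\delta)^a\le Y^a+\delta^a$. Hence $\|X^a-Y^a\|\le\delta^a$. Taking $X=L^{-m}$, $Y=L_d^{-m}$ and $a=\beta/m$ yields $\|B\|\le C$.

For $0<\varepsilon\le s_*$ put $B_\varepsilon=f_\varepsilon(L/d^2)-f_\varepsilon(L_d/d^2)$. Almost everywhere outside $\cR$ we have $|\xi|^2\ge s_*$. So Lemma~\ref{symbols} shows that $B_\varepsilon$ is tight with symbol $|\xi|^{-\alpha}(1-1_\cR)$, which does not depend on $\varepsilon$. Therefore $\|B_\varepsilon-B_{s_*}\|_\HS=o(d^{D/2})$.

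The self-adjoint operator $B-B_\varepsilon$ has rank at most $2\#\{j:\lambda_j<\varepsilon d^2\}\le C\varepsilon^{D/2}d^D$. If $Q$ is the projection onto its range, then
$$B-B_{s_*}=(B-B_{s_*})Q+(B_\varepsilon-B_{s_*})(I-Q).$$
Since $\|B-B_{s_*}\|\le C$, we get $\limsup d^{-D/2}\|B-B_{s_*}\|_\HS\le C\varepsilon^{D/4}$, with $C$ independent of $\varepsilon$. Letting $\varepsilon\to0$ gives
\begin{equation}\label{close}
\|B-B_{s_*}\|_\HS=o(d^{D/2}).
\end{equation}
Multiplication by $\psi$ has symbol $\psi(u)$, so $\psi B_{s_*}$ is tight. The claim now follows from (\ref{polar}), (\ref{close}) and the identity $\E\|\psi(x-x_d)\|^2=\tau^{-2}d^{-2\alpha}\|\psi B\|_\HS^2$.

\emph{Part (3).} The predictor $\hat x_d$ applies the operator $U=\zeta(\zeta+(L_d/d^2)^\alpha)^{-1}$ to the data. Put $f(t)=t^\beta/(\zeta+t^\alpha)$. Splitting the error into its signal and noise parts gives
$$\tau^2d^{2\alpha}\E\|x-\hat x_d\|^2=\|(I-U)B+f(L_d/d^2)\|_\HS^2+\zeta^{-1}\|U\|_\HS^2 .$$
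By (\ref{close}) we may replace $B$ by $B_{s_*}$, and then both operators are tight. The resulting integrand is $(\zeta+|\xi|^{2\alpha})^{-1}$ on $\cR$ and $|\xi|^{-2\alpha}$ outside it. For the denominator, apply Weyl's law to $\E\|x-\hat x\|^2=\sum_j(n+\tau^2\lambda_j^\alpha)^{-1}$. \hfill$\square$

\subsection{Proof of Corollary \ref{eff}}
By (\ref{vol}), the average of $(\theta'A_T(u)\theta)^{-D/2}$ over $u$ and $\theta$ is $(2\pi)^D/(D!\omega_D|T|)$. The averaged function is not constant, so Jensen's inequality gives $\varrho_\nu(T)>1$.

Up to translation, write $T=XT_0$ with $T_0$ regular and $|\det X|=1$. Then $A_T(Xu)=XA_{T_0}(u)X'$. Draw $u$ uniformly from $T_0$, and then draw $Y$ from $N(0,A_{T_0}(u))$. The factor $\varrho_\nu(T)$ is a multiple of $\E(Y'X'XY)^\nu$, with a constant that does not depend on $X$. Write $X'X=e^H$ with $\on{tr}H=0$, and let $\Phi(t)=\E(Y'e^{tH}Y)^\nu$. If $H\ne0$, then $Y'e^{tH}Y$ is almost surely strictly log-convex in $t$, so $\Phi$ is strictly convex. The symmetry group of $T_0$ acts irreducibly, so $\E|Y|^{2\nu-2}YY'$ is a multiple of the identity and $\Phi'(0)=0$. Hence $\Phi(1)>\Phi(0)$ unless $T$ is regular.

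Let $n_T=d_T^D/(D!|T|)$ and $c=c_\nu\tau^{-2}(\omega_D/(2\pi)^D)^{2\nu/D}$. The definitions and Weyl's law give
$$\int_\Omega e=c\sum_T|T|\varrho_\nu(T)\,n_T^{-2\nu/D},\qquad e_N^{KL}\sim c\,|\Omega|\,(N/|\Omega|)^{-2\nu/D}.$$
Also $N\sim\sum_T|T|n_T$. This remains true for $C^r$ splines with $r=o(\min_Td_T)$, because they include $b^{r+1}\cP_{d_T-(D+1)(r+1)}$ on each $T$. Theorem~\ref{error} and Jensen's inequality now give the bound. In the $p$-version, equality holds exactly when all simplices are regular and $p_T^D/|T|$ is constant. \hfill$\square$

\subsection{Proof of Theorem \ref{lump}}
Let $[v,w]$ be the inner product on $S$ with matrix $\tilde{\mathbf M}$. Since $\tilde{\mathbf M}_{ii}=\int\psi_i$, it is a sum of contributions $[v,w]_T$ from the simplices. If $B_i$ are the Bernstein polynomials of degree $d$ on $T$, the Durrmeyer operator $\mathcal Df=\sum_iB_i\ip f{B_i}/\ip1{B_i}$ satisfies $[\mathcal Df,w]_T=\ip fw_T$. \cite{Der} proved that
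$$\mathcal D=\sum_{k\le d}\frac{d!\,(d+D)!}{(d-k)!\,(d+k+D)!}\,\Pi_k .$$
Therefore
\begin{equation}\label{g}
[v,w]_T=\sum_{k\le d}g_k\ip{\Pi_kv}{\Pi_kw}_T,\qquad g_k=\prod_{i=1}^k\frac{d+D+i}{d+1-i}.
\end{equation}
Taking logarithms,
\begin{equation}\label{logg}
\log g_k\ge\frac{k^2}{4d}\quad(k\le d),\qquad\log g_k=\frac{k(k+D)}d+\cO\Big(\frac{k^3}{d^2}\Big)\quad(k\le d/2).
\end{equation}

For $s\in[\kappa^2/2,2\kappa^2]$ define
$$a_s(v,w)=\ip{\nabla v}{\nabla w}+s[v,w],\qquad\|v\|_a^2=a_s(v,v)\ge c\|v\|_{H^1}^2 .$$
The reproducing kernel of $(S,a_s)$ is $\tilde G_s(u,y)=\sum_{i,j}\psi_i(u)(s\tilde{\mathbf M}+\mathbf K)^{-1}_{ij}\psi_j(y)$. Write the Neumann Green function of $s-\Delta$ as $G_s(u,y)=\Gamma_s(y-u)+H_s(u,y)$, where $\Gamma_s$ has Fourier transform $(s+|\xi|^2)^{-1}$. By interior regularity, $H_s(u,y)$ is smooth in $(s,u,y)$ for $u,y\in\Omega$. The covariances of $\tilde x_d$ and $x$ are obtained from $\tilde G_s$ and $G_s$ by applying
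\begin{equation}\label{ds}
\frac{(-\partial_s)^{\alpha-1}}{\tau^2(\alpha-1)!}\quad\text{at }s=\kappa^2 .
\end{equation}

Let $\cK$ be a compact subset of the union of the open simplices. For $u\in\cK\cap T$ put $q=q(\xi)=\xi'A_T(u)\xi/d$, which is uniformly comparable to $|\xi|^2/d$. Put $\ell=d^{(D-2)/4}$, so that $\ell=1$ in the plane.

\begin{lemma}\label{green}
Let $D\in\{2,3\}$. For some $c>0$, uniformly in $s$ and in $u,y\in\cK$,
\begin{equation}\label{param}
\tilde G_s(u,y)=H_s(u,y)+(2\pi)^{-D}\int\frac{e^{i\xi\cdot(y-u)}}{|\xi|^2+se^q}\,d\xi+\cO(\ell^2d^{-c}).
\end{equation}
For fixed $u\ne y$ we also have $\tilde G_s(u,y)=G_s(u,y)+\cO(\ell^2d^{-c})$.
\end{lemma}

\noindent\emph{Proof.} Put the origin at $u$. Let $\gamma=1/40$ and $\Lambda=d^{1/2-\gamma}$. We use three smooth cutoffs with values in $[0,1]$:
\begin{itemize}
\item $\vartheta_0(\xi)$ is a fixed function of $|\xi|/\Lambda$, equal to one for $|\xi|\le\Lambda$ and zero for $|\xi|\ge2\Lambda$;
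\item $\vartheta_1(\xi)$ is a fixed function of $q/\log d$, equal to one for $q\le(1+\gamma)\log d$ and zero for $q\ge(1+2\gamma)\log d$;
\item $\eta(y)=\chi(d^{1/4}y)$, where $\chi\in C_c^\infty(\R^D)$ equals one near the origin.
\end{itemize}
The inverse Fourier transforms $\check\vartheta_0$ and $\check\vartheta_1$ are real and, by scaling, bounded in $L^1$. We split the point mass at the origin into the three parts
$$\eta\check\vartheta_0,\qquad\eta(\check\vartheta_1-\check\vartheta_0),\qquad\delta_0-\eta\check\vartheta_1 .$$
We find splines $w_0$ and $w_1$ that nearly represent the first two parts in the inner product $a_s$, and show that the third is negligible. Below, $v\in S$ is arbitrary and Lemma~\ref{packet} is used with $\rho=d^{-1/4}$.

\emph{Step 1: low frequencies.} Let $z=(s-\Delta)^{-1}(\eta\check\vartheta_0)$, with Neumann conditions. By convexity, $\|z\|_{H^2}\le C\Lambda^{D/2}$. Let $w_0$ be the polynomial of degree $\lfloor\sqrt d\rfloor$ given by (\ref{jack}). Using also $\|\cdot\|_\infty\le C\|\cdot\|^{1-D/4}\|\cdot\|_{H^2}^{D/4}$, we have
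$$\|z-w_0\|_{H^1}\le C\ell d^{-\gamma},\qquad\|z-w_0\|_\infty\le C\ell^2d^{-\gamma}.$$
For $k\le\sqrt d$, (\ref{logg}) gives $0\le g_k-1\le Ck(k+D)/d$. So (\ref{J}) and (\ref{g}) give $|[w_0,v]-\ip{w_0}v|\le Cd^{-1}\|w_0\|_{H^1}\|v\|_{H^1}$. Hence
\begin{equation}\label{step1}
|a_s(w_0,v)-\ip{\eta\check\vartheta_0}v|\le C\ell d^{-\gamma}\|v\|_a .
\end{equation}

\emph{Step 2: intermediate frequencies.} Define $f$ on $\R^D$ by $\hat f=(\vartheta_1-\vartheta_0)/(|\xi|^2+se^q)$. The support of $\hat f$ lies in $\Lambda\le|\xi|\le C\sqrt{d\log d}$, and $|\partial^j\hat f|\le C_j\Lambda^{-2-|j|}$ for every multi-index $j$. Consequently $(1-\eta)f=\cO(d^{-\infty})$ in every Sobolev norm, and
$$\|f\|_\sharp:=\|f\|+\sqrt d\,\||y|f\|\le Cd^{-1+3\gamma}(d\log d)^{D/4}.$$
Let $n=\lfloor\sqrt{(1+3\gamma)d\log d}\rfloor$ and $w_1=Z_n(\eta f)\in S$. The function $\eta f$ is an integral of the packets $\eta e^{i\xi\cdot y}$ against $\hat f$, and for these packets $\epsilon\le Cd^{3/4}\log d$. So Lemma~\ref{packet}(c) gives $\|w_1-\eta f\|_{C^1(T)}=\cO(d^{-\infty})$.

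We next compare $J$ with $J_0=-\nabla\cdot A(0)\nabla$ on $\R^D$. The operator $J_0/d$ is the Fourier multiplier $q$. For $f_t=e^{itJ_0/d}f$, the product rule and Plancherel's theorem give
\begin{align*}
\|J(\eta f_t)-\eta J_0f_t\|&\le C\big(\||y|\nabla^2f_t\|+\|\nabla f_t\|+\sqrt d\,\||y|\nabla f_t\|+\sqrt d\,\|f_t\|\big)\\
&\le C\sqrt d\,(\log d)^{3/2}(1+|t|)\|f\|_\sharp .
\end{align*}
Here we used $|A(y)-A(0)|\le C|y|$, $|\nabla\eta|\le C\sqrt d\,|y|$ and $|\nabla^2\eta|\le C\sqrt d$. Duhamel's formula yields
$$\|e^{itJ/d}(\eta f)-\eta f_t\|\le Cd^{-1/2}(\log d)^{3/2}(|t|+t^2)\|f\|_\sharp .$$
Choose $\Phi\in C_c^\infty(\R)$ with $\Phi(t)=e^t$ on $[0,(1+3\gamma)\log d+1]$ and $\|\Phi\|_{H^3}\le Cd^{1+3\gamma}$. Integrating the last bound against $|\hat\Phi(t)|$ gives
$$\|\Phi(J/d)(\eta f)-\eta\,\Phi(J_0/d)f\|\le Cd^{1/2+3\gamma}(\log d)^{3/2}\|f\|_\sharp\le C\ell d^{7\gamma}.$$
By (\ref{logg}), $|g_k-\Phi(k(k+D)/d)|\le Cd^{1/2+3\gamma}(\log d)^{3/2}$ for $k\le n$. Therefore the function
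$$r=\sum_{k\le n}g_k\Pi_kw_1-\eta\,\Phi(J_0/d)f$$
on $T$ satisfies $\|r\|\le C\ell d^{7\gamma}$.

Both $\eta f$ and $\eta\,\Phi(J_0/d)f$ are integrals of packets with $\xi'A(0)\xi\ge cd^{1-2\gamma}$, against weights of polynomial size. So Lemma~\ref{packet}(b) gives $\|\Pi_{\le d^{1/4}}r\|=\cO(d^{-\infty})$. By (\ref{J}), $\|\Pi_{>d^{1/4}}v\|\le Cd^{-1/4}\|v\|_a$. Since $7\gamma-1/4<-\gamma$, it follows that $|\ip rv_T|\le C\ell d^{-\gamma}\|v\|_a$.

We also have $\ip{\nabla w_1}{\nabla v}=-\ip{\eta\Delta f}v+\cO(d^{-\infty})\|v\|_a$ and $-\Delta f+s\Phi(J_0/d)f=\check\vartheta_1-\check\vartheta_0$. Together with (\ref{g}), these give
\begin{equation}\label{step2}
|a_s(w_1,v)-\ip{\eta(\check\vartheta_1-\check\vartheta_0)}v|\le C\ell d^{-\gamma}\|v\|_a .
\end{equation}

\emph{Step 3: high frequencies.} On $T$, let $v^{(j)}$ be the sum of the $\Pi_kv$ with $j\le\log g_k<j+1$. By (\ref{g}) and (\ref{logg}), $\|v^{(j)}\|\le Ce^{-j/2}\|v\|_a$ and $v^{(j)}$ has degree at most $2\sqrt{d(j+1)}$. Let $v^+$ be the sum of the $v^{(j)}$ with $j\ge\lfloor(1+\gamma/2)\log d\rfloor$, and let $v^-=v-v^+$. The last inequality in (\ref{inv}) shows that on the support of $\eta$,
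$$|v^+|\le C(d\log d)^{D/4}d^{-1/2-\gamma/4}\|v\|_a\le C\ell d^{-\gamma/5}\|v\|_a .$$
For $v^-$, Fourier inversion gives
$$v^-(0)-\ip{\eta\check\vartheta_1}{v^-}=(2\pi)^{-D}\int(1-\vartheta_1(\xi))\int_T\eta(y)e^{i\xi\cdot y}v^-(y)\,dy\,d\xi .$$
The degrees present in $v^-$ satisfy $k(k+D)/d\le(1+\gamma/2)\log d+o(1)$. Where $\vartheta_1\ne1$, Lemma~\ref{packet}(b) therefore applies with $\delta=c|\xi|^2$ and $\epsilon\le Cd^{-1/4}|\xi|^2$. The inner integral is thus $\cO(d^{-\infty})\|v\|$, uniformly in $\xi$, which deals with $|\xi|\le d^3$. For $|\xi|>d^3$, integration by parts and (\ref{inv}) bound it by $C_m(d^2/|\xi|)^m\|v\|$ for every $m$. Altogether,
\begin{equation}\label{step3}
|v(0)-\ip{\eta\check\vartheta_1}v|\le C\ell d^{-\gamma/5}\|v\|_a .
\end{equation}

\emph{Step 4: conclusion.} Let $w=w_0+w_1$. By (\ref{step1})--(\ref{step3}), $\|\tilde G_s(u,\cdot)-w\|_a\le C\ell d^{-\gamma/5}$. The reproducing property then gives
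\begin{equation}\label{repr}
|\tilde G_s(u,y)-w(y)|\le C\ell d^{-\gamma/5}\,\tilde G_s(y,y)^{1/2}.
\end{equation}
For $y\in\cK$, Steps 1 and 2 and the smoothness of $H_s$ give
$$w(y)=z(y)+f(y)+\cO(\ell^2d^{-\gamma}),\qquad z(y)=(\Gamma_s*\check\vartheta_0)(y)+H_s(u,y)+\cO(\Lambda^{-1}).$$
The $L^1$ distance between the Fourier transform of $\Gamma_s*\check\vartheta_0+f$ and $(|\xi|^2+se^q)^{-1}$ is at most
$$\frac Cd\int_{|\xi|\le2\Lambda}\frac{d\xi}{1+|\xi|^2}+C\int_{q\ge(1+\gamma)\log d}e^{-q}\,d\xi=\cO(\ell^2d^{-\gamma/2}).$$
So $w(y)$ equals the right side of (\ref{param}). In particular $|w(y)|\le C\ell^2\log d$. Taking $y=u$ in (\ref{repr}) now shows that $\tilde G_s(u,u)\le C\ell^2\log d$, uniformly on $\cK$. With this bound, (\ref{repr}) proves (\ref{param}). For fixed $y\ne u$ we have $f(y)=\cO(d^{-\infty})$ and $z(y)=G_s(u,y)+\cO(\Lambda^{-1})$, which gives the last claim. \hfill$\square$
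\medskip

The estimates of Lemma~\ref{green} may be differentiated in $s$. Indeed, diagonalising $\mathbf K$ with respect to $\tilde{\mathbf M}$ gives
$$|\partial_s^j\tilde G_s(u,y)|\le j!\,s^{-j}\,\tilde G_s(u,u)^{1/2}\tilde G_s(y,y)^{1/2}\le C_j\ell^2\log d,$$
and the derivatives of the other terms are also $\cO(\ell^2\log d)$. Apply the interpolation inequality $\|r^{(j)}\|_\infty^2\le C\|r\|_\infty(\|r\|_\infty+\|r^{(2j)}\|_\infty)$ to the remainder $r(s)$. Each of its derivatives is then $\cO(\ell^2d^{-c})$, with a smaller $c>0$. Applying (\ref{ds}) proves the covariance statement in (1). It also gives, uniformly on $\cK\times\cK$,
$$\on{Cov}(\tilde x_d(u),\tilde x_d(y))-\on{Cov}(x(u),x(y))=\frac1{\tau^2(2\pi)^D}\int e^{i\xi\cdot(y-u)}(\tilde\phi-\phi)\,d\xi+\cO(\ell^2d^{-c}),$$
where $\phi=(\kappa^2+|\xi|^2)^{-\alpha}$ and $\tilde\phi=e^{-q}(\kappa^2+|\xi|^2e^{-q})^{-\alpha}$.

Since $e^{-q}\phi\le\tilde\phi\le e^{(\alpha-1)q}\phi$, we have $|\tilde\phi-\phi|\le(e^{(\alpha-1)q}-1)\phi$. The integral of this bound is $\cO(\ell^2d^{-1}\log d)$ over $q\le1$, and $\cO(\ell^2d^{-(\alpha-1)/2})$ over $1\le q\le\frac12\log d$. The integral of $\phi$ over $q>\frac12\log d$ is $\cO(\ell^2d^{1-\alpha})$. Up to $\cO(\ell^2d^{-c})$, the difference of covariances is therefore
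$$V(u,y)=\frac1{\tau^2(2\pi)^D}\int_{q>\frac12\log d}e^{i\xi\cdot(y-u)}\tilde\phi\,d\xi .$$

Along the ray with direction $\theta$ we have $|\xi|^2=qd/(\theta'A_T(u)\theta)$. Substitute $t=|\xi|^2e^{-q}$, which decreases in $q$ for $q>1$. Then
$$V(u,u)=\frac1{\tau^2(2\pi)^D}\int_{|\theta|=1}\int_0^{t_d(\theta)}\frac{|\xi|^{D-2}}{2(q-1)}\,\frac{dt}{(\kappa^2+t)^\alpha}\,d\theta,$$
where $t_d(\theta)\to\infty$. For fixed $t$ we have $q/\log d\to1$, uniformly in $\theta$ and $u\in\cK$. Since $q>\frac12\log d$ throughout, dominated convergence applies after normalisation. Also $\int_0^\infty(\kappa^2+t)^{-\alpha}dt=\kappa^{2-2\alpha}/(\alpha-1)$. For $D=3$ this gives (2). For $D=2$ it gives
$$V(u,u)\sim\frac{\kappa^{2-2\alpha}}{4\pi(\alpha-1)\tau^2\log d}=\frac{\sigma^2}{\log d}.$$

It remains to prove the coupling bound in (1). Take a smooth, compactly supported probability density with nonnegative Fourier transform, and let $k_d$ be its rescaling to width $d^{-1/4}$. The map $\mathcal Hv=v-k_d*v$ is a contraction on $L^2(\R^2)$. We apply it to fields extended by zero outside $\Omega$. The covariance of $x$ is Lipschitz near $\cK\times\cK$, so $\on{Var}\mathcal Hx(u)=\cO(d^{-1/4})$ on $\cK$. The function $V(u,\cdot)$ contains only frequencies $|\xi|\ge c\sqrt d$, so its convolution with $k_d$ is $\cO(d^{-\infty})$. Using the covariance expansion on a slightly larger compact set, we find
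$$\on{Var}\mathcal H\tilde x_d(u)=V(u,u)+\cO(d^{-c})$$
uniformly on $\cK$. By the triangle inequality, every coupling satisfies
$$\E\|\tilde x_d-x\|^2\ge\E\|\mathcal H(\tilde x_d-x)\|_{L^2(\cK)}^2\ge\frac{\sigma^2|\cK|-o(1)}{\log d}.$$
Since $|\cK|$ can be taken arbitrarily close to $|\Omega|$, the proof is complete. \hfill$\square$

\subsection{Proof of Proposition \ref{hlump}}
Let $h=|\T|$ and $d\ge5$. On each $T$ choose $v_T\in b\,\cP_{d-3}$ of unit norm and orthogonal to $\cP_{d-4}$. This is possible by counting dimensions. Extended by zero, $v_T$ belongs to $S$. By (\ref{g}) and Stirling's formula,
$$[v_T,v_T]\ge g_{d-3}=\frac{6\,(2d-1)!}{d!\,(d+2)!}\ge c\,4^dd^{-7/2}.$$
Let $f_T\in\cP_d$ represent the functional $w\mapsto\ip{\nabla v_T}{\nabla w}_T+\kappa^2[v_T,w]_T$ in $L^2(T)$. Then $0<\|f_T\|\le Cd^4h^{-2}+\kappa^2g_d$. The form of $\tilde{\mathbf Q}$ gives $\on{Var}\ip{\tilde x_d}{f_T}=\tau^{-2}[v_T,v_T]$.

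The functional vanishes on $\cP_1$. So the Bramble--Hilbert lemma and $H^2$ regularity give
$$\on{Var}\ip x{f_T}=\tau^{-2}\|L^{-1}f_T\|^2\le Ch^4\|f_T\|^2,$$
with $C$ independent of $d$. The $f_T$ have disjoint supports, and there are at least $ch^{-2}$ of them. Bessel's inequality therefore gives
$$\E\|\tilde x_d-x\|^2\ge ch^{-2}\left(\frac{\sqrt{g_{d-3}}}{Cd^4h^{-2}+\kappa^2g_d}-Ch^2\right)_+^2 .$$
Divide by $h^2$ and let $h\to0$. \hfill$\square$

\subsection{Proof of Proposition \ref{ls}}
Put $a_0(v)=\tau^2(\kappa^4\|v\|^2+2\kappa^2\|\nabla v\|^2)$. The quadratic form $a$ of $\mathbf Q^{LS}$ satisfies $a\ge a_0$ on $S$, with equality on $S_1^0(\T)$. Since $\on{Var}\ip{x_d^{LS}}f=\sup_{v\in S}\ip fv^2/a(v)$, we have
$$\sup_{v\in S_1^0(\T)}\frac{\ip fv^2}{a_0(v)}\ \le\ \on{Var}\ip{x_d^{LS}}f\ \le\ \sup_{v\in H^1(\Omega)}\frac{\ip fv^2}{a_0(v)} .$$
The right side is the claimed limit. The left side converges to it, because linear elements approximate every function in $H^1(\Omega)$. The limiting covariance has infinite trace by Weyl's law, so Fatou's lemma gives $\E\|x_d^{LS}\|^2\to\infty$.

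Now let $f$ be a Neumann eigenfunction of $-\Delta$ with unit norm and eigenvalue $\lambda>0$. On the left, insert linear splines that converge to $f$ in $H^1$. This shows that
$$\tau^2(\kappa^4+2\kappa^2\lambda)\on{Var}\ip{x_d^{LS}}f\longrightarrow1$$
uniformly in $\kappa$ and $\tau$. Under any choice of these parameters, a finite limit of the reciprocal variances is thus an affine function of $\lambda$. For a solution of (\ref{spde}) with $\alpha=2$, the reciprocal variance is a strictly convex quadratic in $\lambda$. The two cannot agree at three distinct eigenvalues. \hfill$\square$

\end{document}
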